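# How many terminal levels are enough? Exact forecast horizons for energy storage with losses and negative prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning horizon is a forecast horizon when no later price can invalidate the decisions committed now. For energy storage, Prat et al. proposed to recognize such horizons by comparing two schedules, which end at the lowest and at the highest reachable level. We show that this test can accept a horizon that is too short when the storage has losses and prices are negative. Under mild assumptions on the device, we replace it with a necessary and sufficient condition that holds for prices of any sign, by identifying the terminal levels that must be compared. These levels form an explicit finite set when there is no leakage and the rate limits are commensurable. Otherwise, they fill the reachable interval. We also determine how hard the condition is to check. Without leakage, forecast horizons can be recognized in polynomial time. With leakage, recognition is $\Pi_2^p$-hard, so no test based on polynomially many mixed-integer programs of polynomial size is exact unless the polynomial hierarchy collapses. The two-level test remains exact when negative prices occur only within the decision horizon.

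## 1. Introduction

Storage systems are commonly operated with a rolling horizon. A schedule is computed over a *planning horizon*, and only its first part, the *decision horizon*, is carried out. The operator would like to know that this first part stays optimal whatever prices follow the planning horizon. When it does, the planning horizon is called a *forecast horizon* [1].

Cruise et al. [2] obtain such horizons for storage with convex costs. Prat et al. [3] consider a model with conversion losses, leakage, prices of either sign, and no simultaneous charge and discharge. Their Theorem 1 states that a planning horizon is a forecast horizon exactly when the two problems with extreme terminal levels have optimal solutions that meet at the end of the decision horizon. We call this the *two-level condition*. Ofoe et al. [4] question its necessity but regard it as sufficient, and they determine horizons by simulation on a given price series. Girard [5] computes exact storage value functions, again for convex costs.

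However, losses and negative prices together make the problem nonconvex. The effect on a single scheduling problem is studied in [6], and Bansal and Günlük [7] treat warehouse problems with complementarity constraints. The effect on forecast horizons is that optimal schedules can cross, so that two extreme schedules need not enclose the others. To our knowledge, no exact forecast horizon condition is available in this case.

Nonconvex models have long been considered in lot sizing. There, Lundin and Morton [8] compare the first decisions over a set of states that some optimal solution must visit, and Federgruen and Tzur [9] obtain necessary and sufficient conditions of this kind. We follow the same principle. For storage, the difficulty is to find out which terminal levels future prices can make optimal.

The main contribution of this paper is to answer that question, and so to characterize forecast horizons for the model of [3] under arbitrary prices. We also give a two-period counterexample to the two-level condition, and we prove that the condition is exact whenever the costs after the decision horizon are convex. Finally, we show that recognizing forecast horizons takes polynomial time without leakage and is $\Pi_2^p$-hard with it.

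Section 2 presents the model and Section 3 the results. Section 4 discusses their use, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem set-up and definitions

### 2.1 Model and assumptions

We use the model of [3], written in terms of stored energy. The level $s_t$ lies in $B=[\underline S,\overline S]$, with $0\le\underline S<\overline S$, and $s_0\in B$ is given. The retention factor $\rho$ and the efficiencies $\eta^{\rm C},\eta^{\rm D}$ lie in $(0,1]$. For periods of length $\Delta t$, power limits $\overline P^{\rm C},\overline P^{\rm D}$ and energy prices $C_t\in\mathbb R$, put
$$a=\Delta t\,\eta^{\rm C}\overline P^{\rm C},\qquad b=\Delta t\,\overline P^{\rm D}/\eta^{\rm D},\qquad \eta=\eta^{\rm C}\eta^{\rm D},\qquad p_t=C_t/\eta^{\rm C}.$$
We refer to $p_t$ as the price. Charge and discharge exclude each other, so the decision in period $t$ is a single *move* $u_t$. Maximizing profit over $n$ periods is equivalent to
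$$\min\ \sum_{t=1}^n c_t(u_t)\quad\text{s.t.}\quad s_t=\rho s_{t-1}+u_t,\quad -b\le u_t\le a,\quad s_t\in B,\tag{1}$$
where $c_t(u)=p_tu$ for $u\ge0$ and $c_t(u)=\eta p_tu$ for $u\le0$. The function $c_t$ is convex unless $\eta<1$ and $p_t<0$.

Throughout, we assume that charging can outpace leakage.

**Assumption 1.** $\alpha:=\min\{a-(1-\rho)\overline S,\ b\}>0$.

From any level, every point of $B$ within distance $\alpha$ can then be reached in one period. The exact condition also requires that the capacity is not very small and the leakage not very large.

**Assumption 2.** If $\rho=1$, then $\overline S-\underline S\ge a+b$. If $\rho<1$, then $\overline S-\underline S\ge3(a+b)$ and $16(1-\rho)(a+b)\le\alpha$.

### 2.2 Definition of forecast horizons

The decision horizon has length $H\ge1$, the planning horizon has length $T\ge H$, and $p_1,\dots,p_T$ are known. A *continuation* is any finite sequence of further prices $p_{T+1},\dots,p_n$, with $n\ge T$.

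**Definition 1 (Forecast horizon).** A level $\sigma$ is *safe* if, for every continuation, problem (1) has an optimal schedule with $s_H=\sigma$. We write $\mathcal S$ for the set of safe levels. The planning horizon is a *forecast horizon* if $\mathcal S\neq\emptyset$.

Any cheapest schedule from $s_0$ to a safe level can be committed. Lemma 1 shows that infinite continuations give the same safe levels. One may instead require, as in the displayed definition of [3], that *every* optimal $T$-period schedule pass through a safe level. The two readings differ only when there are ties, and a description of $\mathcal S$ settles both.

The levels reachable at time $t\ge1$ form a nondegenerate interval $R_t$, and we write $R=R_T=[\underline S_T,\overline S_T]$. The least cost $W_t(y)$ of reaching $y\in R_t$ satisfies
$$W_t(y)=\min\{W_{t-1}(x)+c_t(y-\rho x):\ x\in R_{t-1},\ -b\le y-\rho x\le a\},\tag{2}$$
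with $R_0=\{s_0\}$ and $W_0(s_0)=0$. Let $\mathbf F(y)$ be the $T$-period problem with the added constraint $s_T=y$. Let $\Omega(y)$ be the set of values of $s_H$ in its optimal solutions. The two-level condition reads $\Omega(\underline S_T)\cap\Omega(\overline S_T)\ne\emptyset$.

## 3. Characterization of forecast horizons

### 3.1 Exact condition for arbitrary prices

We speak of the *grid case* when $\rho=1$ and $a/b$ is rational. In this case, let $g$ be the largest number such that $a,b\in g\mathbb Z$, and define the grid
$$\Gamma=\big((\underline S+g\mathbb Z)\cup(\overline S+g\mathbb Z)\big)\cap B.$$
For $y\in B\setminus\Gamma$, let $y^-$ be the largest point of $\underline S+g\mathbb Z$ below $y$, and let $y^+$ be the smallest point of $\overline S+g\mathbb Z$ above $y$. Then $y$ is interior to both
$$I_1(y)=[\,y^-,\ \min\{y^-+g,\ y^+\}\,]\quad\text{and}\quad I_2(y)=[\,\max\{y^-,\ y^+-g\},\ y^+\,].$$

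**Definition 2 (Critical level).** In the grid case, a level $y\in R$ is *critical* if $y\in\Gamma$, or if $y\notin\Gamma$ is the only minimizer of $W_T(s)+\mu s$ on $I_k(y)\cap R$ for some $\mu\in\mathbb R$ and $k\in\{1,2\}$. Outside the grid case, every $y\in R$ is critical. We write $\mathcal E$ for the set of critical levels.

Our main result is proved in Appendix A.

**Theorem 1.** *For any prices $p_1,\dots,p_T$,*
$$\bigcap_{y\in R}\Omega(y)\ \subseteq\ \mathcal S\ \subseteq\ \Omega(\underline S_T)\cap\Omega(\overline S_T).\tag{3}$$
*Under Assumption 2,*
$$\mathcal S=\bigcap_{y\in\mathcal E}\Omega(y).\tag{4}$$
*The planning horizon is then a forecast horizon if and only if the problems $\mathbf F(y)$, $y\in\mathcal E$, have optimal solutions with a common value of $s_H$.*

In the grid case, only $O(T^2)$ critical levels lie outside $\Gamma$, and they all belong to $s_0+g\mathbb Z$ (Appendix C). If $s_0\in\Gamma$, we therefore have simply $\mathcal E=\Gamma\cap R$.

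The idea of the proof is that large future prices can force any feasible sequence of full charges and full discharges ending at a capacity bound. This fixes $s_T$ at the starting point of the sequence. In the grid case, these starting points form $\Gamma$. In the other cases they are dense in $B$.

### 3.2 Number of terminal levels needed

Two levels are not enough in general. Take $\rho=1$, $a=b=1$, $B=[0,2]$, $s_0=0$, $\eta=0.81$, $H=1$, $T=2$ and $(p_1,p_2)=(-9,-10)$.

Reaching $s_2=2$ requires $s_1=1$. A schedule with $s_2=0$ costs $-0.9s_1$, so $s_1=1$ is again the only optimum. The two-level condition thus holds. The level $s_1=1$ is also the only optimum when $s_2$ is free.

Now let $p_3=-11$. The moves $(0,1,1)$ cost $-21$. A schedule with $u_1=1$ can charge at most one unit in total during periods 2 and 3, so it costs at least $-20$. Hence no level is safe, and Theorem 1 of [3] fails under both readings of the definition.

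The gap is in the proof of Lemma 1 of [3]. That proof treats inequalities of the form $p_2\le p_1\le\eta p_2$ as forcing $\eta=1$ or zero prices, whereas negative prices can also satisfy them. The statement can be recovered when the costs after the decision horizon are convex.

**Proposition 1.** *If $\eta=1$, or if $p_t\ge0$ for $H<t\le T$, then $\mathcal S=\Omega(\underline S_T)\cap\Omega(\overline S_T)$. Assumption 2 is not needed.*

Without this hypothesis, any interior critical level may be the only one to reveal that the horizon is too short.

**Proposition 2.** *Let $\rho=1$, $\eta<1$, $a=b=1$, $s_0=0$, $H=1$ and $B=[0,N]$ for an integer $N\ge2$. For each $k\in\{1,\dots,N-1\}$, there is a price forecast with $\mathcal E=\{0,\dots,N\}$ such that $\Omega(k)=\{0\}$ and $\Omega(y)=\{1\}$ for all other $y\in\mathcal E$.*

Both propositions are proved in Appendix B.

### 3.3 Algorithm for storage without leakage

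The grid can be exponentially large in the length of the data. Condition (4) can nevertheless be checked efficiently, ties included.

**Theorem 2.** *Let $\rho=1$, let Assumption 2 hold, and let the data be rational. In polynomial time, one can find a safe level or establish that none exists.*

The algorithm is given in Appendix C. It divides the plane of pairs $(s_H,s_T)$ into polynomially many regions and solves one shortest path problem per region. A safe level remains safe when the forecast is extended. Bisection on $T$ therefore finds the minimum forecast horizon within any given price series, or shows that the series contains none.

### 3.4 Complexity for storage with leakage

One might hope to repair the two-level test by solving a few more problems, perhaps chosen adaptively. With leakage, the following result stands in the way. It is proved in Appendix D.

**Theorem 3.** *Deciding whether a planning horizon is a forecast horizon is $\Pi_2^p$-hard. This holds for rational instances that satisfy Assumptions 1 and 2 and have $H=1$, $a=b=1$, $\eta=0.81$, $0.995\le\rho\le0.9953$, $B\subseteq[0,60]$ and $|p_t|\le10$.*

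Suppose that a polynomial-time algorithm with free access to a mixed-integer linear programming solver recognized forecast horizons. Then $\Pi_2^p\subseteq{\rm P}^{\rm NP}$, and the polynomial hierarchy would collapse. This applies whichever auxiliary programs the algorithm chooses to solve.

## 4. Application and practical use

All four devices in the case study of [3] satisfy Assumptions 1 and 2. Table 1 gives their critical levels for hourly periods and a half-full initial state, once all of $B$ is reachable.

*Table 1. Critical levels for the devices of [3]. Energies are in kWh.*

| Device | $a$ | $b$ | $B$ | $\rho$ | Critical levels |
|---|---|---|---|---|---|
| Fast | $9/10$ | $10/9$ | $[0,10]$ | $1$ | multiples of $1/90$ |
| Fast, low efficiency | $9/10$ | $7/6$ | $[0,10]$ | $1$ | multiples of $1/30$ |
| Slow | $9/10$ | $10/9$ | $[0,50]$ | $1$ | multiples of $1/90$ |
| Slow, leakage | $9/10$ | $10/9$ | $[0,50]$ | $0.99$ | all of $B$ |

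The results suggest the following procedure.

1. Check the two-level condition. If it fails, the horizon is too short, by (3).
2. If it holds and no price in periods $H+1,\dots,T$ is negative, accept the horizon, by Proposition 1.
3. Otherwise, check (4). To test a candidate $\sigma$, run recursion (2) with and without the constraint $s_H=\sigma$. The candidate is safe exactly when the two resulting piecewise linear functions agree on $\mathcal E$.

Two limits should be noted. First, when neither Assumption 2 nor Proposition 1 applies, we prove only (3). Second, continuations have unrestricted prices, as in Theorem 1 of [3]. Under price caps, our condition remains sufficient but may not be necessary.

## 5. Conclusion

We have characterized forecast horizons for storage with losses, leakage and prices of either sign. The two extreme terminal levels suffice when the costs after the decision horizon are convex. In general, they must be replaced by the critical levels. The resulting condition can be checked in polynomial time without leakage and is $\Pi_2^p$-hard to check with leakage. Exact conditions under price caps and for several coupled devices are natural next questions.

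## Appendix A. Proof of Theorem 1

Following Halkin [10], call an infinite schedule *optimal* if its first $n$ periods cost $W_n(s_n)$ for every $n$.

**Lemma 1.**

1. *The function $W_t$ is piecewise linear on $R_t$, with Lipschitz constant $K_t=\max_{k\le t}|p_k|\rho^{k-t}$.*
2. *A level $\sigma$ is safe if and only if every infinite continuation admits an optimal infinite schedule with $s_H=\sigma$.*

*Proof.* 1. Fixing the signs of the moves gives finitely many parametric linear programs, so $W_t$ is piecewise linear. Let $x$ attain (2) for $y$, and let $x'$ be the feasible predecessor of $y'\in R_t$ nearest to $x$. Then $\rho(x'-x)$ lies between $0$ and $y'-y$, and the move changes by the remainder $y'-y-\rho(x'-x)$. By induction, with $K_0=0$,
$$W_t(y')-W_t(y)\le\max\{K_{t-1}/\rho,\ |p_t|\}\,|y'-y|.$$

2. If $\sigma$ is safe, take an optimal $n$-period schedule through $\sigma$ for each $n$. A subsequence converges pointwise, and the limit is optimal because each $W_t$ is continuous.

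Conversely, extend a finite continuation by zero prices. Any two levels can be joined in a fixed number of periods, which after time $n$ costs nothing. The first $n$ periods of an optimal infinite schedule therefore solve (1). ∎

For a continuation, let $V(s)$ be the least cost of periods $T+1,\dots,n$ starting from $s\in B$. This function is continuous, because the interval of feasible moves depends continuously on the level. The optimal values of $s_T$ are the minimizers of $W_T+V$ on $R$. Consequently,
$$\sigma\in\mathcal S\iff\text{for every continuation, }\sigma\in\Omega(y)\text{ for some minimizer }y\text{ of }W_T+V.\tag{A.1}$$
This gives the first inclusion in (3).

Call a closed interval $I\subseteq B$, possibly a point, *enforceable* if for all $\mu\in\mathbb R$ and $M>0$ there are a continuation and a constant $v$ such that
$$V(s)\ge v+\mu s+M\operatorname{dist}(s,I)\quad\text{on }B,\qquad\text{with equality on }I.\tag{A.2}$$

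**Lemma 2.**

1. *For every $M>0$, some continuation makes $V(s)+Ms$ nonincreasing, and another makes $V(s)-Ms$ nondecreasing. In particular, the points $\overline S$ and $\underline S$ are enforceable.*
2. *If $I$ is enforceable and $u\in\{a,-b\}$, then $I'=\{s\in B:\rho s+u\in I\}$ is enforceable or empty.*
3. *If $\rho=1$ and Assumption 2 holds, then $[\underline S,\underline S+b]$ and $[\overline S-a,\overline S]$ are enforceable.*

*Proof.* 1. Take $m>(\overline S-\underline S)/\alpha$ periods at a price $p>0$. An optimal schedule from $s<\overline S$ cannot discharge fully in all of them. Let its $j$-th move be the first that exceeds $-b$. For small $\delta>0$, we can start from $s+\delta$ and lower this move by $\rho^j\delta$, because the earlier levels are at most $s$. Hence $V(s+\delta)\le V(s)-\eta p\rho^m\delta$.

By continuity, $V(s)+Ms$ is nonincreasing once $\eta p\rho^m\ge M$. For the other statement, take $p<0$, start from $s-\delta$, and raise the first move that is below $a$.

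2. Take $V$ satisfying (A.2). Insert a new first period whose cost obeys $c(u')\ge c(u)+(M+|\mu|)|u'-u|$ on $[-b,a]$. A very negative price achieves this for $u=a$, and a very positive one for $u=-b$. For every feasible move $u'$,
$$c(u')+V(\rho s+u')\ge c(u)+v+\mu(\rho s+u)+M\operatorname{dist}(\rho s+u,I).$$
Equality holds for $s\in I'$ and $u'=u$. If $I'\neq\emptyset$, then $\operatorname{dist}(\rho s+u,I)=\rho\operatorname{dist}(s,I')$ on $B$. We obtain (A.2) for $I'$ with parameters $\rho\mu$ and $\rho M$, which are arbitrary.

3. Put $p=-\mu/\eta$, and take $V$ with $V(x)\ge V(\underline S)+(M+|p|)(x-\underline S)$. Insert a first period at price $p$. Its cost $c$, extended to $\mathbb R$ by the same formula, has Lipschitz constant $|p|$. For every feasible move $u$ from $s$,
$$c(u)+V(s+u)\ge c(\underline S-s)+V(\underline S)+M(s+u-\underline S).$$
Here $c(\underline S-s)=\mu(s-\underline S)$ and $s+u-\underline S\ge\operatorname{dist}(s,[\underline S,\underline S+b])$. On that interval, $u=\underline S-s$ gives equality. The other interval is symmetric, with $p=-\mu$. ∎

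Point 1 with $M>K_T$ makes either end of $R$ the only minimizer of $W_T+V$. This gives the second inclusion in (3). From now on, Assumption 2 is in force.

**Lemma 3.** *Let $\rho=1$. If $a/b$ is irrational, the enforceable points are dense in $B$. In the grid case, all points of $\Gamma$ and all intervals $I_k(y)$ are enforceable.*

*Proof.* By Lemma 2, we may translate an enforceable interval by $+b$ or $-a$ and intersect it with $B$.

Consider the following walk from any $x\in B$. First subtract $a$ until the point lies in $[\underline S,\underline S+a+b)$. Then repeatedly add $b$ if the point is below $\underline S+a$, and subtract $a$ otherwise. This is rotation by $b$ modulo $a+b$. Finally, add $b$ as often as desired while staying in $B$.

Such walks reach a dense subset of $B$ if $a/b$ is irrational, and all of $(x+g\mathbb Z)\cap B$ otherwise. Starting from $\underline S$ and $\overline S$ proves the claims about points.

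For $I_1(y)$, start from $[\underline S,\underline S+b]$. Translate by $+b$ when the right end is at most $\underline S+a$, and by $-a$ otherwise. The right end cycles through all of $\underline S+g,\underline S+2g,\dots,\underline S+a+b$. The left end remains a smaller point of $(\underline S+g\mathbb Z)\cap B$. Hence $[\underline S,\underline S+g]$ is enforceable.

Now let the left end of this interval follow the walk above.

- If $y^-+g\le y^+$, walk to $y^-$. The interval is never cut, and we obtain $[y^-,y^-+g]$.
- Otherwise, $\varphi=y^+-y^-$ is the remainder of $\overline S-\underline S$ modulo $g$. Walk first to $\overline S-\varphi$, the highest point of $(\underline S+g\mathbb Z)\cap B$, where the interval is cut to length $\varphi$. Walking on to $y^-$ gives $[y^-,y^+]$.

The argument for $I_2(y)$ is symmetric. ∎

The next proof uses a theorem of Feng [11]: if $1<\gamma<2$ is not a Pisot number, then the values at $\gamma$ of the polynomials with coefficients in $\{0,\pm1\}$ are dense in $\mathbb R$. By Siegel [12], every Pisot number exceeds $1.32$. The device of adding small polynomial values with disjoint supports comes from the theory of non-integer expansions; see Erdős and Komornik [13]. Here we must also keep every intermediate level in $B$.

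**Lemma 4.** *If $\rho<1$, the set $Z$ of enforceable points is dense in $B$.*

*Proof.* Put $\ell=a+b$ and $\beta=1/\rho$. Since $\alpha\le\ell/2$, Assumption 2 gives $\beta\le32/31$. By Lemma 2, $Z$ is closed under
$$f_+(z)=\beta(z+b)\quad\text{and}\quad f_-(z)=\beta(z-a),$$
as long as the image lies in $B$. On $B$, we have $f_+(z)\ge z+\alpha$, $f_-(z)\le z-\alpha$ and $f_+-f_-=\beta\ell$. Each step therefore has length between $\alpha$ and $\beta\ell-\alpha$.

*Step 1: steering.* Let $z_0$ be the midpoint of $B$. Let $U$ be the closed interval of length $\beta\ell$ centered at $\rho z_0+(a-b)/2$. This center is within $\ell/2$ of $z_0$, since $0\le(1-\rho)z_0<a$.

The interval $U'=[f_-(\min U),f_+(\max U)]$ is centered at $z_0$ and has half-length $\beta(\beta+1)\ell/2<1.05\ell$. It contains $U$ and is at distance at least $0.45\ell$ from both bounds.

A *steering step* applies $f_+$ if the result is at most $\max U$, and applies $f_-$ otherwise. It maps $U$ into itself. It moves any other point of $B$ toward $U$ without jumping over $U$. From $U'$, at most $\beta\ell/\alpha$ steering steps lead into $U$. Steering from $\underline S$ shows that $Z\cap U\ne\emptyset$.

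*Step 2: rounds.* Let $m$ be the largest integer with $\gamma:=\beta^m\le1.3$. Then $\gamma>1.25$. From $\ln\beta\le\beta\alpha/(16\ell)$ we get $m+1>4\ell/\alpha$, and hence $m-2>\beta\ell/\alpha$.

A *round* starts at a point $z\in U$, applies $f_+$ and $f_-$ once each in either order, and then makes $m-2$ steering steps. Since
$$f_-(z)<f_+(f_-(z))<f_-(f_+(z))<f_+(z),$$
a round stays in $U'$ and ends in $U$. We call the order that gives the smaller result *low*, and the other *high*. Switching from low to high, while applying the same later maps, raises the end of the round by
$$\varepsilon=\beta^{m-1}(\beta-1)\ell<0.042\,\ell.$$

*Step 3: an interval in the closure $\overline Z$.* Fix $n$. By Feng's theorem, there are polynomials $P_1,\dots,P_n$ with coefficients in $\{0,\pm1\}$ and $1/(2n)<P_k(\gamma)<1/n$. Their supports can be made disjoint, by seeking each in the form $x^dP(x)$ with $d$ above all previous degrees. Put $Q_k=P_1+\dots+P_k$ and $Q_0=0$.

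From a point of $Z\cap U$, perform rounds numbered $\deg Q_n,\dots,1,0$. In round $i$, use the low order if the coefficient of $x^i$ in $Q_n$ is $1$, and the high order otherwise. Let $z$ be the final point.

For $Q_k=\sum_i q_ix^i$, reverse the order in the rounds with $q_i\ne0$ and keep all other maps. The end of round $j$ is displaced by $\varepsilon\sum_{i\ge j}q_i\gamma^{i-j}$. The absolute value of this displacement is
$$\varepsilon\Big|\gamma^{-j}Q_k(\gamma)-\sum_{i<j}q_i\gamma^{i-j}\Big|\le\varepsilon\Big(1+\frac1{\gamma-1}\Big)\le5\varepsilon.$$
After the first step of a round, the modified point is thus within $5\beta\varepsilon$ of $U'$. After each later step, its displacement is at most that at the end of the round. Since $5\beta\varepsilon<0.45\ell$, the modified path stays in $B$.

Hence $z+\varepsilon Q_k(\gamma)\in Z$ for $k=0,\dots,n$. These points span more than $\varepsilon/2$, with gaps below $\varepsilon/n$. Letting $n\to\infty$ along a subsequence on which $z$ converges, we find an interval of length $\varepsilon/2$ in $\overline Z$.

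*Step 4: spreading.* Steer an interior point of this interval. Apply the same maps to the whole interval, intersecting with $B$ each time. All the resulting intervals lie in $\overline Z$.

The extent on either side of the steered point is multiplied by $\beta$ unless it is cut by a bound. Once the point is in $U$, a cut extent is at least the distance from $U$ to that bound. The length therefore eventually reaches $\overline S-\underline S-\beta\ell>\beta\ell$.

Let $[x,x']$ be a maximal interval in $\overline Z$ that is longer than $\beta\ell$. Then $f_+(x)<x'<f_+(x')$, so maximality forces $x'=\overline S$. Using $f_-$ gives $x=\underline S$ in the same way. ∎

*Necessity in (4).* Let $\sigma$ be safe. Suppose that $y$ is the only minimizer of $W_T(s)+\mu s$ on $I\cap R$ for an enforceable interval $I$. Choose $M>K_T+|\mu|$ in (A.2). Moving any $s\in R\setminus I$ to the nearest point of $I$, which also lies in $R$, strictly lowers $W_T+V$. So $y$ is the only minimizer of $W_T+V$, and $\sigma\in\Omega(y)$ by (A.1).

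In the grid case, Lemma 3 shows that this covers every critical level. In the other cases, Lemmas 3 and 4 show that it covers a dense subset of $R$. The set $\{y:\sigma\in\Omega(y)\}$ is closed, because the set of schedules is compact and $W_T$ is continuous. It therefore equals $R$.

*Sufficiency in (4).* Outside the grid case, this is (3). In the grid case, fix a continuation and let $y$ be the smallest minimizer of $W_T+V$. By (A.1), it suffices to prove that $y$ is critical. We may assume that $y\notin\Gamma$.

Call a move *partial* if it is not in $\{a,0,-b\}$. Choose an optimal schedule from $y$ that is a vertex of the linear program obtained by fixing the signs of its moves. Up to its first visit to a bound, it has at most one partial move. Otherwise, the levels between two such moves could be shifted slightly in both directions. If it never visits a bound, it has no partial move, since all levels after such a move could be shifted.

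Suppose that the first bound visited is $\underline S$. As $y\notin\Gamma$, exactly one partial move occurs up to that visit, and this move ends in $\underline S+g\mathbb Z$. The levels before it are congruent to $y$ modulo $g$.

For $s\in I_1(y)$, shift these levels by $s-y$ and compensate in the partial move. The levels stay in $B$ because $s\in[y^-,y^+]$. The move stays between the same consecutive multiples of $g$ because $s\in[y^-,y^-+g]$. It therefore remains feasible, and its cost is affine in $s$. Thus, for some $\mu$,
$$V(s)\le V(y)+\mu(s-y)\quad\text{on }I_1(y).$$
If the first bound visited is $\overline S$, the same holds on $I_2(y)$. If no bound is visited, it holds on both intervals with $\mu=0$.

On the part of the relevant interval that lies in $R$, we obtain $W_T(s)+\mu s\ge W_T(y)+\mu y$, with strict inequality for $s<y$. Since $W_T$ is piecewise linear, a small increase of $\mu$ makes $y$ the only minimizer. Hence $y$ is critical. ∎

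## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use the standard lattice argument of Topkis [14]. By (3), it suffices to show that each $\sigma\in\Omega(\underline S_T)\cap\Omega(\overline S_T)$ belongs to $\Omega(y)$ for all $y\in R$.

Let $s$ be optimal for $\mathbf F(y)$, and suppose that $s_H\ge\sigma$. Let $\overline s$ be optimal for $\mathbf F(\overline S_T)$ with $\overline s_H=\sigma$. Form one schedule that follows $\overline s$ up to time $H$ and $\min\{s_t,\overline s_t\}$ afterwards. Form another that follows $s$ up to time $H$ and $\max\{s_t,\overline s_t\}$ afterwards. They end at $y$ and $\overline S_T$, respectively.

In each period after $H$, the two new moves lie between the two old moves and have the same sum. They are therefore feasible and, by convexity, no more costly in total. Both new schedules must be optimal, so $\sigma\in\Omega(y)$. If $s_H<\sigma$, use $\underline S_T$ and exchange minimum and maximum. ∎

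*Proof of Proposition 2.* Choose $p_2=-1<p_1<-\eta$. Reaching $s_2=2$ requires $s_1=1$. Reaching $s_2=0$ costs $(p_1+\eta)s_1$, which is least only at $s_1=1$. Reaching $s_2=1$ costs $(p_1+1)s_1-1$, which is least only at $s_1=0$.

Append $N-2$ negative prices and then $N-1-k$ positive prices, each with $\eta|p_t|>K_{t-1}$. Then $R=[0,N]$ and $\mathcal E=\{0,\dots,N\}$. In (2), the only optimal predecessor of $y$ is $\max\{y-1,0\}$ for the appended negative prices, and $\min\{y+1,N\}$ for the positive ones.

Tracing back from an integer terminal level $y$ gives $s_2=0$ if $y<k$, $s_2=1$ if $y=k$, and $s_2=2$ if $y>k$. The claim follows. ∎

## Appendix C. Proof of Theorem 2

Let $\rho=1$. Define
$$D=\{ia-jb:\ i,j\in\mathbb Z_{\ge0},\ i+j\le T\},\qquad\Lambda=\{s_0,\underline S,\overline S\}+(D\cup-D).$$
Both sets have $O(T^2)$ elements. Let $\Phi(\sigma,y)$ be the least cost of a $T$-period schedule with $s_H=\sigma$ and $s_T=y$, or $+\infty$ if there is none.

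The lines $\sigma=\lambda$, $y=\lambda$ and $y-\sigma=d$, for $\lambda\in\Lambda$ and $d\in D$, divide the plane into polynomially many *faces*: points, open segments and open polygons. The next lemma uses the regeneration interval argument of Florian and Klein [15]; see also [7].

**Lemma 5.** *On each face, $\Phi$ is concave or identically $+\infty$. For $t\le T$, between consecutive points of $\Lambda$ in $R_t$, the function $W_t$ is a minimum of affine functions with slopes in $\{p_k,\eta p_k:k\le t\}$. For rational data, $\Phi$ can be evaluated, and $W_T$ computed, in polynomial time.*

*Proof.* Take an optimal schedule for $\Phi(\sigma,y)$ that is a vertex for fixed signs of the moves. Its *anchors* are the times $0,H,T$ and the times at which it is at a bound. As in Appendix A, at most one partial move lies between consecutive anchors. In each such stretch, mark one move, choosing the partial move if there is one.

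Now vary $(\sigma,y)$, keeping the unmarked moves and the levels at the other anchors fixed. Each level is an anchor level plus or minus an element of $D$. The sign and rate constraints on a marked move compare a difference of anchor levels with elements of $D$. All constraints therefore remain satisfied on the whole face, and the cost is affine there. Hence $\Phi$ is a minimum of affine functions on that face.

The same argument without the anchor $H$ applies to $W_t$. Only the last marked move then depends on $y$, which gives the stated slopes. So $W_t$ has $O(T^3)$ pieces, with coefficients of polynomial size. Each step of (2) is then a lower envelope computation for polynomially many segments.

Finally, $\Phi(\sigma,y)$ is the value of a shortest path problem on the levels $(\{s_0,\underline S,\overline S,\sigma,y\}\pm D)\cap B$. ∎

With rational data we are in the grid case. The ends of $R$ lie in $\Lambda$, and a concave function has no strict interior local minimum. Every critical level outside $\Gamma$ therefore lies in $\Lambda$, and hence in $s_0+g\mathbb Z$. This proves the remark after Theorem 1. The algorithm has three steps.

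*Step 1: critical levels outside the grid.* Compute $W_T$. A point $y\in(\Lambda\cap R)\setminus\Gamma$ is critical exactly when, within some $I_k(y)\cap R$, the largest slope of a chord of $W_T$ ending at $y$ is below the smallest slope of a chord starting at $y$. An empty side imposes no condition. Only chords to breakpoints and interval ends need to be compared.

*Step 2: bad faces.* Refine the faces by the lines on which $y$ is a breakpoint of $W_T$. On each face in $B\times R$, the function $\Phi(\sigma,y)-W_T(y)$ is infinite, or concave and nonnegative. It is therefore identically zero or everywhere positive, and one evaluation tells which. Call the face *bad* in the second case. By Theorem 1, a level $\sigma\in B$ is safe exactly when no pair $(\sigma,y)$ with $y\in\mathcal E$ lies in a bad face.

*Step 3: search for a safe level.* It suffices to search in $\Gamma'=\{s_0,\underline S,\overline S\}+g\mathbb Z$. Indeed, let $\sigma\notin\Gamma'$ be safe, and let $J$ be the open interval between its two neighbors in $\Gamma'$. For each $y\in\mathcal E\subseteq\Gamma'$, the segment $J\times\{y\}$ lies in a single face, which is not bad. Since $\Omega(y)$ is closed, both neighbors are safe.

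Write $\sigma=\sigma_0+gi$ and $y=y_0+gj$, with $\sigma_0\in\{s_0,\underline S,\overline S\}$, $y_0\in\{\underline S,\overline S\}$ and integers $i,j$. After rounding, membership in a given bad face reads
$$i_1\le i\le i_2,\qquad j_1\le j\le j_2,\qquad d_1\le j-i\le d_2,$$
with integer bounds. If one of these ranges is empty, nothing is excluded. Otherwise, the excluded integers $i$ are exactly those in $[i_1,i_2]\cap[j_1-d_2,\ j_2-d_1]$.

Each critical level from Step 1 also excludes one interval of integers per bad face. Sorting these polynomially many intervals, for each $\sigma_0$, yields a level in $B$ that is not excluded or shows that there is none. ∎

## Appendix D. Proof of Theorem 3

We reduce from deciding $\forall v\,\exists v'\,\phi(v,v')$ for a Boolean formula $\phi$, which is $\Pi_2^p$-complete [16]. Replacing $\phi$ by its disjunction with a new universal variable, we may assume that $\phi$ is satisfiable.

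In the instance we build, the terminal level encodes $v$. Discharging in period 1 is optimal for that level exactly when a suitable $v'$ exists.

*Step 1: a system of equations.* Introduce a new variable $\xi_1$, and convert $\neg\xi_1\vee\phi$ to 3-CNF using auxiliary variables. Represent each negated variable through an equation $\xi+\xi'=1$. Following a standard variant of Schaefer's reduction [17], replace each clause $l_1\vee l_2\vee l_3$ by
$$\neg l_1+\chi_1+\chi_2=1,\qquad l_2+\chi_2+\chi_3=1,\qquad\neg l_3+\chi_3+\chi_4=1.$$
These equations are solvable in new binary variables $\chi_i$ exactly when the clause holds. Add one more binary variable $z$. The resulting system, in $z,\xi_1,\dots,\xi_n\in\{0,1\}$, has the form
$$z+\xi_1=1,\qquad\sum_{i\in A_e}\xi_i=1\quad(1\le e<L'),\qquad|A_e|\le3.\tag{D.1}$$
For given $z$ and $v$, it is solvable exactly when $z=1$ or $\exists v'\,\phi(v,v')$.

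Put $A_0=\{1\}$. Let $A_{L'},\dots,A_{L-1}$ be the singletons that index the universal variables, and write $v_e$ for the variable indexed by $A_e$ when $e\ge L'$.

*Step 2: the retention factor.* Let $h_j=L(2nj^2+j)$ for $1\le j\le n$, and let $G=2h_n$. This is a standard Sidon set: the differences $h_j-h_i$ with $i\neq j$ are distinct nonzero multiples of $L$. Indeed, $(j-i)(2n(i+j)+1)$ determines $j-i$ by reduction modulo $2n$, and then determines $i+j$. Hence the integers
$$G+e+h_j-h_i\qquad(0\le e<L,\ i\in A_e,\ j\ne i)\tag{D.2}$$
are distinct, exceed $h_n$, and avoid $[G,G+L)$. Let $\mathcal Q$ be the set of those below $G$.

For $\rho\in[0.995,0.9953]$, put
$$\lambda=\rho^{100},\qquad r=\lambda^{10},\qquad\theta=\sum_{e=0}^{L-1}\sum_{i\in A_e}r^{G+e-h_i},\qquad\nu=r^{G+L},\qquad\zeta=r^{G+L'-1}.$$
Then $0.6<\lambda<0.63$ and $1/200<r<1/100$. The exponents in $\theta$ are distinct and at least $3$, so $0<\theta<2r^3$.

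As a polynomial in $\rho$, the expression $1-\lambda-\lambda^2-\theta$ is positive at $0.995$ and negative at $0.9953$. Its degree and its derivative on this interval are polynomially bounded. Bisection therefore finds, in polynomial time, a rational $\rho$ with
$$|1-\lambda-\lambda^2-\theta|\le200^{-(G+L)}\le\nu.\tag{D.3}$$

*Step 3: encoding by schedules.* Let $T_1=1000G+1$, and give period $t\le T_1$ the weight $w_t=\rho^{T_1-t}$. The following periods are *free*:

- period 1, of weight $r^G$;
- for each $q\in\mathcal Q$, the period of weight $r^q$;
- for each $j$, the *triple* of periods of weights $r^{h_j}$, $\lambda r^{h_j}$ and $\lambda^2r^{h_j}$.

Define a reference schedule from $s_0=40$. It is idle in the free periods. In any other period, it makes the move $\bar u_t=1$ if its current level is at most $40$, and $\bar u_t=-1$ otherwise. Free periods are never adjacent, so its levels stay in $[38,41]$. Arbitrary moves in $[-1,1]$ during the free periods change each level by less than $1/(1-\lambda)<3$. All such schedules thus stay in $[35,44]$, and Step 4 will place this interval inside $B$.

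A *binary schedule* uses $u_t=2x_t-1$, with $x_t\in\{0,1\}$, in the free periods, and $\bar u_t$ elsewhere. It ends at $s_{T_1}=X_0+2\sum x_tw_t$ for a constant $X_0$. We read $z=x_1$. We read $\xi_j=1$ if triple $j$ has bits $(1,0,0)$, in the order listed above, and $\xi_j=0$ otherwise. Define
$$X=X_0+2\Big((\lambda+\lambda^2)\sum_jr^{h_j}+\sum_{q\in\mathcal Q}r^q+\sum_{e<L'}r^{G+e}\Big).$$
By (D.3), the bits $(1,0,0)$ contribute $r^{h_j}(\lambda+\lambda^2+\theta)$, up to an error of at most $r^{h_j}\nu$. Expanding $\theta$ gives
$$\frac{s_{T_1}-X}{2}=\sum_{q<G+L'}d_qr^q+\sum_{e=L'}^{L-1}v_er^{G+e}+\epsilon,\qquad|\epsilon|\le2\nu.\tag{D.4}$$
Here $\epsilon$ collects those errors and the terms whose exponent (D.2) is at least $G+L$. The coefficients $d_q$ vanish except possibly in the following cases.

- For $q=h_j$, we have $d_q=0$ if the bits $(x,x',x'')$ of triple $j$ are $(1,0,0)$ or $(0,1,1)$. Otherwise $d_q=x+\lambda x'+\lambda^2x''-\lambda-\lambda^2\neq0$.
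- For $q\in\mathcal Q$, we have $d_q=\xi_j+x_t-1$, where $j$ is determined by (D.2) and $w_t=r^q$.
- For $q=G+e$, the coefficient $d_q$ is the residual of equation $e$ of (D.1), the first equation being number $0$.

Every nonzero $d_q$ satisfies $1/3\le|d_q|\le2$. Call a binary schedule *valid* if all $d_q$ vanish. Valid schedules correspond one-to-one to solutions of (D.1).

The last two terms of (D.4) together have absolute value below $\zeta/90$. Considering the first nonzero $d_q$, or the first differing $v_e$, and using $r<1/100$, we obtain:

- (a) Valid schedules end within $\zeta/45$ of $X$. Other binary schedules end at distance at least $0.6\zeta$ from $X$.
- (b) Two valid schedules end within $8\nu$ of each other if they have the same $v$. Otherwise, they end at least $180\nu$ apart.

Let $J=[X-\zeta/10,\ X+\zeta/10]$, and let $Y_z$ be the set of end levels of binary schedules with $x_1=z$. Valid schedules exist for both values of $z$. By (a), the point of $Y_z$ nearest to any $s\in J$ comes from a valid schedule.

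The first triple of a valid schedule contains both a charge and a discharge, and its weights exceed $\zeta$. So any $s\in J$ can be reached from any valid schedule by shifting one of these moves toward $0$ by less than $1$. In particular, $J\subseteq[35,44]$.

*Step 4: bounds and prices.* Let $T=T_1+40$. The *nominal moves* after $T_1$ are 15 moves $+1$ followed by 25 moves $-1$. Let $\overline S$ be the level reached from $\max J$ after the first 15 nominal moves. Let $\underline S$ be the level reached from $\min J$ after all 40.

Leakage is below $0.3$ per period, so $45.5\le\overline S\le59$ and $13\le\underline S\le34$. Assumptions 1 and 2 hold, with $\alpha\ge0.7$, and $J\subseteq R_{T_1}$.

Put $\kappa=(1-\eta)/(1+\eta)<1/2$, so that $c_t(u)=\tfrac12(1+\eta)p_t(u+\kappa|u|)$. Put also $\delta=20\kappa\nu$. For $t\le T_1$, define the *penalty* $\pi_t(u)$ as $c_t(u)+w_tu$ minus its minimum on $[-1,1]$. We choose the following prices.

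| Period | Price $p_t$ | Penalty $\pi_t(u)$ |
|---|---|---|
| $t=1$ | $-2(w_1-\delta)/(1+\eta)$ | $\kappa w_1(1-\lvert u\rvert)+\psi(u)$ |
| other free periods | $-2w_t/(1+\eta)$ | $\kappa w_t(1-\lvert u\rvert)$ |
| $\bar u_t=1$ | $-2w_t/\eta$ | at least $w_t(1-u)$ |
| $\bar u_t=-1$ | $0$ | $w_t(1+u)$ |

Here $\psi(u)=\delta\big(1+u-\kappa(1-|u|)\big)$. This function is nonnegative and vanishes only at $u=-1$. It exceeds $10\kappa\nu$ for $u>0$, and $\psi(1)=40\kappa\nu$. After $T_1$, the price is $-10$ for 15 periods and then $+10$ for 25 periods. The whole instance has polynomial size and is computed in polynomial time.

*Step 5: cheapest schedules to levels in $J$.* The cost of the first $T_1$ periods equals a constant, minus $s_{T_1}$, plus the total penalty. For a fixed $s_{T_1}=s\in J$, we may therefore minimize the penalty.

Take any schedule to $s$. Round its free moves to the nearest of $\pm1$, sending $0$ to $-1$, and replace its other moves by $\bar u_t$. This gives a binary schedule, and the table yields
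$$\sum_t\pi_t(u_t)\ge\kappa\operatorname{dist}(s,Y_z)+\psi(u_1),\tag{D.5}$$
where $z=0$ if $u_1\le0$ and $z=1$ otherwise. The adjustment at the end of Step 3 attains the penalty $\kappa\operatorname{dist}(s,Y_0)$ with $u_1=-1$.

Suppose that the quantified formula is true. By (b), $\operatorname{dist}(s,Y_0)\le\operatorname{dist}(s,Y_1)+8\nu$ on $J$. By (D.5), every cheapest schedule to every $s\in J$ then has $u_1=-1$.

Suppose that it is false for some $v$. Let $s\in J$ be the end of a valid schedule with $z=1$ and this $v$. That schedule has penalty $40\kappa\nu$. By (b) and (D.5), any schedule to $s$ with $u_1\le0$ has penalty at least $180\kappa\nu$. So all cheapest schedules to $s$ have $u_1>0$. On the other hand, the end $s'\in J$ of a valid schedule with $z=0$ is reached with penalty zero. So all cheapest schedules to $s'$ have $u_1=-1$.

*Step 6: the last 40 periods.* By Lemma 1, $W_{T_1}$ has Lipschitz constant at most $2/\eta<3$. After $T_1$, shifting a move toward its nominal value saves at least $10\eta=8.1$ per unit. Moreover, $8.1\rho^{40}>6$.

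We first show that every optimal solution of every $\mathbf F(y)$ has $s_{T_1}\in J$.

- If $s_{T_1}>\max J$, one of the next 15 moves is below $1$, by the choice of $\overline S$. Lower $s_{T_1}$ by a small $\tau>0$, and compensate by raising the first such move. The affected levels remain above $\max J$.
- If $s_{T_1}<\min J$, one of the last 25 moves exceeds $-1$, by the choice of $\underline S$. Raise $s_{T_1}$ by a small $\tau>0$, and compensate by lowering the first such move. The affected levels remain below those of the nominal path from $\min J$, and hence below $\overline S$.

In both cases the new level at $T_1$ is reachable, because $R_{T_1}$ is an interval containing $J$. The cost changes by at most $3\tau-6\tau<0$, which contradicts optimality.

Next, take any $s\in J$, and let $y$ be the level reached from $s$ by the nominal moves. These moves are feasible. A schedule to $y$ through a different level $\tilde s$ at time $T_1$ must deviate from them by at least $\rho^{40}|s-\tilde s|$ in total. It pays at least $6|s-\tilde s|$ more after $T_1$, and saves at most $3|s-\tilde s|$ before. Thus every optimal solution of $\mathbf F(y)$ has $s_{T_1}=s$.

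Combining this with Step 5, if the formula is true then $\Omega(y)=\{40\rho-1\}$ for all $y\in R$. If it is false, two of the sets $\Omega(y)$ are disjoint. Since $\rho<1$, we have $\mathcal E=R$. By Theorem 1, $T$ is a forecast horizon exactly when the formula is true, under either reading in Section 2.2. ∎
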